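\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\midpt}{\operatorname{mid}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}

\title{Two Consistent Models Suffice:\\
A Short Proof of the Exact Value of\\
Scalar Adversarial Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of \citet{ho2026} on the scalar system
$x_{t+1} = a x_t + u_t + w_t$ with $x_0 = 0$, $\norm{w}_\infty \le 1$, and an
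unknown constant $a \in [-\Delta,\Delta]$. The theorem says that the smallest
worst-case value of $\norm{x}_\infty$ achievable by causal state feedback is
\[
  \gamma^\star(\Delta) \;=\; 1+\Delta \qquad (\Delta > 0),
\]
and that deadbeat control at the midpoint of the interval of consistent
parameters achieves it. The original proof of the upper bound rescales this
interval and analyzes, case by case, its intersection with a data window. We
replace that analysis by one subtraction. Both endpoints of the interval
explain the latest transition, and eliminating the previous state between the
two explanations yields the bound. The argument has no cases, no change of
variables, and no auxiliary lemma. It also shows that, for the same system,
deadbeat control at any consistent parameter keeps the peak at most
$1+4\Delta$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An adaptive controller has to act before it knows the plant, and a worst-case
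analysis asks how far the state can be driven while it learns. The simplest
setting for this question is the system
\begin{equation}\label{eq:sys}
  x_{t+1} \;=\; a\,x_t + u_t + w_t, \qquad x_0 = 0,
\end{equation}
in which an adversary picks a constant pole $a \in [-\Delta,\Delta]$ and a
disturbance bounded by $1$. The best guarantee available to a causal
controller $K$ is
\begin{equation}\label{eq:minimax}
  \gamma^\star(\Delta) \;=\; \inf_{K}\ \sup_{\abs{a}\le\Delta}\
  \sup_{\norm{w}_\infty\le1}\ \norm{x}_\infty .
\end{equation}

\paragraph{Main result.}
\citet[Theorem~1]{ho2026} showed that
\[
  \boxed{\;\gamma^\star(\Delta) = 1+\Delta \quad\text{for all } \Delta>0,\;}
\]
and that $u_t = -\midpt(A_t)\,x_t$ is optimal, where $A_t$ is the interval of
poles not yet ruled out by the data. We reprove this statement in full,
including attainment of the infimum and the suprema (Theorem~\ref{thm:main}).
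The theorem and the controller are Ho's. Our contribution is the proof of the
upper bound, which is where the difficulty lies.

\paragraph{The upper bound is one elimination.}
Under the midpoint law, the next state is at most $1$ plus half the product of
the current interval length and the current state magnitude. The task is to
bound this product. Write the latest transition twice, once with each endpoint
of the interval as the pole. This gives two linear equations in the previous
state. When that state is eliminated, the product appears, up to sign, on one
side. The other side is a sum of two terms, each of magnitude at most $\Delta$.

\paragraph{What the elimination replaces.}
The proof in \citet[Section~5.1]{ho2026}, the only earlier one we know of,
bounds the same product in three stages:
\begin{itemize}[nosep]
  \item A \emph{window lemma} (Lemma~1 there) estimates the length of
  $[-r,r]\cap[y-1,y+1]$. It treats three relative positions of the intervals,
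  one of which splits again and requires a quadratic inequality.
  \item A \emph{change of variables} (Corollary~1 there) puts the update of
  $A_t$ in this form when $x_t \neq 0$.
  \item The \emph{invariant} (Proposition~2 there) follows on dividing by
  $\abs{x_t}$, with a separate argument for $x_t = 0$.
\end{itemize}
The identity \eqref{eq:identity} below does the work of all three. We never
compute the updated interval, so we never need to know which constraints
determine its endpoints.

\subsection{Related work}\label{sec:related}

\paragraph{Minimax adaptive control.}
From \citet{ho2026} we take the problem, the controller, the two-step attack
behind the lower bound, and the idea of bounding the product above, which Ho
calls the \emph{exposure}. That paper also has results on probing, commitment,
optimism, and regret, which we do not reprove. For minimax adaptive control of
first-order systems under an $\ell_2$-gain criterion, see \citet{rantzer2018}.

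\paragraph{Set-membership identification and model chasing.}
Tracking all parameters compatible with bounded noise is classical
\citep{fogel1982, milanese1991}. The midpoint law belongs to the consistent
model chasing framework of \citet{ho2021}. Within that framework,
\citet[Eq.~(11)]{yu2023} already write one transition in two ways, with the
true model and with a selected consistent model, and they derive stability
from a bound on the total movement of the selections. We use the same double
representation, apply it to the two extreme consistent models, and cancel the
state between them.

\subsection{Notation}
Time runs over $t = 0,1,2,\dots$, and $\norm{x}_\infty := \sup_t\abs{x_t}$. A
compact interval $I = [\alpha,\beta]$, possibly a single point, has length
$\abs{I} := \beta-\alpha$ and midpoint $\midpt(I) := (\alpha+\beta)/2$.

\section{Problem formulation}\label{sec:problem}

All signals in \eqref{eq:sys} are real, and $\Delta>0$ is known. A
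\emph{causal controller} is a sequence $K = (K_t)$ of functions
$K_t:\R^{t+1}\to\R$, applied as $u_t = K_t(x_t,\dots,x_0)$. The infimum in
\eqref{eq:minimax} ranges over all such sequences. A pair $(a,w)$ is
\emph{admissible} if $\abs{a}\le\Delta$ and $\norm{w}_\infty\le1$.

\section{Main result: the value and the midpoint law}\label{sec:main}

\begin{theorem}[\citealp{ho2026}]\label{thm:main}
Let $\Delta>0$. Then $\gamma^\star(\Delta) = 1+\Delta$. The controller of
Definition~\ref{def:controller} attains the infimum in \eqref{eq:minimax}, and
against it some admissible pair attains the suprema.
\end{theorem}

\begin{definition}[Midpoint law]\label{def:controller}
Define the \emph{consistent sets} by
\begin{equation}\label{eq:sets}
  A_0 := [-\Delta,\Delta], \qquad
  A_{t+1} := \{\alpha\in A_t : \abs{x_{t+1}-\alpha x_t-u_t}\le1\},
\end{equation}
and apply $u_t = -\theta_t x_t$ with $\theta_t := \midpt(A_t)$.
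\end{definition}

For an admissible pair, the $A_t$ are nested compact intervals containing $a$.
The law is causal because $A_t$ is determined by $x_0,\dots,x_t$. (On histories
that no admissible pair produces, set $u_t = 0$.) When $x_t = 0$, the
constraint in \eqref{eq:sets} reads $\abs{w_t}\le1$ and removes nothing, so
this is exactly the controller of \citet[Definition~1]{ho2026}.

\section{Lower bound: two choices of sign force
\texorpdfstring{$1+\Delta$}{1+Delta}}\label{sec:lb}

The attack is that of \citet[Proposition~1]{ho2026}.

\begin{proposition}[Lower bound]\label{prop:lb}
Against any causal controller, some admissible pair gives
$\abs{x_2}\ge1+\Delta$.
\end{proposition}

\begin{proof}
For any $p$ and $q$, one of $p\pm q$ has magnitude at least $\abs{q}$. So we
can fix $w_0 = \pm1$ such that $x_1 = K_0(0)+w_0$ has $\abs{x_1}\ge1$. Neither
$x_1$ nor $u_1 = K_1(x_1,0)$ depends on $a$. The two choices
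$(a,w_1) = \pm(\Delta,\ x_1/\abs{x_1})$, with $w_t = 0$ afterwards, give
\[
  x_2 \;=\; u_1 \pm \big(\Delta x_1 + x_1/\abs{x_1}\big).
\]
For one of them, $\abs{x_2}\ge\Delta\abs{x_1}+1\ge1+\Delta$.
\end{proof}

\section{Upper bound: eliminate the state between two consistent models}
\label{sec:ub}

\begin{theorem}[Upper bound]\label{thm:ub}
Under the midpoint law, $\norm{x}_\infty\le1+\Delta$ for every admissible pair.
\end{theorem}

\begin{proof}
Since $x_0 = 0$ and $x_1 = w_0$, it suffices to bound $x_{t+2}$ for $t\ge0$.
Write $A_{t+1} = [\alpha,\beta]$. By \eqref{eq:sets},
\begin{equation}\label{eq:two}
  x_{t+1} = (\alpha-\theta_t)\,x_t + v, \qquad
  x_{t+1} = (\beta-\theta_t)\,x_t + v', \qquad \abs{v},\abs{v'}\le1 .
\end{equation}
Multiply the first equation by $\beta-\theta_t$, multiply the second by
$\alpha-\theta_t$, and subtract:
\begin{equation}\label{eq:identity}
  (\beta-\alpha)\,x_{t+1} \;=\; (\beta-\theta_t)\,v-(\alpha-\theta_t)\,v' .
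\end{equation}
Both $\alpha$ and $\beta$ lie in $A_t$, which has midpoint $\theta_t$ and
length at most $2\Delta$. Hence each term on the right has magnitude at most
$\Delta$. Since $a$ lies in $[\alpha,\beta]$, whose midpoint is $\theta_{t+1}$,
\[
  \abs{x_{t+2}} \;=\; \abs{(a-\theta_{t+1})\,x_{t+1}+w_{t+1}}
  \;\le\; \tfrac12(\beta-\alpha)\abs{x_{t+1}}+1 \;\le\; \Delta+1 . \qedhere
\]
\end{proof}

Proposition~\ref{prop:lb} and Theorem~\ref{thm:ub} give
$\gamma^\star(\Delta) = 1+\Delta$ and the optimality of the midpoint law.
Against that law, the pair from Proposition~\ref{prop:lb} has peak exactly
$1+\Delta$. This completes the proof of Theorem~\ref{thm:main}; nothing below
is needed for it.

\begin{remark}[The invariant is recovered]
Each term on the right of \eqref{eq:identity} in fact has magnitude at most
$\abs{A_t}/2$. Hence $\abs{A_{t+1}}\abs{x_{t+1}}\le\abs{A_t}$, which is the
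invariant of \citet[Proposition~2]{ho2026}.
\end{remark}

\section{Why no consistent selector exceeds
\texorpdfstring{$1+4\Delta$}{1+4Delta}}\label{sec:selectors}

Equations \eqref{eq:two} and \eqref{eq:identity} hold for any gain $\theta_t$
and any two points $\alpha,\beta$ of $A_{t+1}$. They therefore apply to other
ways of selecting a model.

\begin{proposition}[Arbitrary consistent selection]\label{prop:selectors}
In \eqref{eq:sys}, let $(a,w)$ be admissible and let $u_t = -\theta_t x_t$
with $\theta_t\in A_t$ for every $t$, where $A_t$ is given by \eqref{eq:sets}.
Then:
\begin{enumerate}[label=(\roman*), nosep]
  \item $\norm{x}_\infty\le1+4\Delta$;
  \item if $\theta_t$ is always the point of $A_t$ nearest to a fixed
  $a^\circ\in[-\Delta,\Delta]$, then $\norm{x}_\infty\le1+2R$, where
  $R := \Delta+\abs{a^\circ}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Again $x_0 = 0$ and $x_1 = w_0$. For $t\ge0$, take $\alpha = \theta_{t+1}$ and
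$\beta = a$ in \eqref{eq:identity}. Its left side becomes $x_{t+2}-w_{t+1}$, so
\[
  \abs{x_{t+2}} \;\le\; 1+\abs{a-\theta_t}+\abs{\theta_{t+1}-\theta_t}.
\]
Both differences are at most $2\Delta$, which gives (i). In (ii), every
$\theta_t$ lies between $a^\circ$ and $a$, because $A_t$ is an interval
containing $a$. Both differences are then at most $\abs{a-a^\circ}\le R$.
\end{proof}

\citet[Propositions~7 and~9]{ho2026} gives lower bounds on the worst-case peak
for two such rules: $4\Delta-1$ when $\theta_t$ is always an endpoint of $A_t$,
and $2R-1$ for the rule in (ii) when $R\ge3$. By
Proposition~\ref{prop:selectors}, both are within an additive $2$ of the true
worst-case peak.

\section{Discussion and outlook}\label{sec:outlook}

\paragraph{What the identity shows.}
One might expect a large $x_t$ to be amplified repeatedly while the pole is
still uncertain. It can make $x_{t+1}$ large, but it cancels in
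\eqref{eq:identity} and so does not enter the bound on $x_{t+2}$. This is why
the proof needs no induction on the size of the state.

\paragraph{The multivariate case.}
The elimination relies on the terms $(\alpha-\theta_t)x_t$ and
$(\beta-\theta_t)x_t$ being scalar multiples of the same quantity. For an
unknown matrix, two model errors can send $x_t$ in independent directions. The
argument therefore does not settle the multivariate problem raised by
\citet[Section~9]{ho2026}.

\end{document}
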